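# Transportability of Feedback Policies: Completeness Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Many policies react to their own consequences. A dose is adjusted to the biomarker that it moves, and a benefit depends on the income that it alters. Transportability theory determines when the effect of a policy can be computed from experiments in other domains, but its completeness results exclude these policies because they make the causal graph cyclic. In this paper, we solve the transportability problem for the equilibrium effects of feedback policies. We work with smooth nonparametric models with latent confounding and arbitrary collections of open-loop experiments. First, we show that the reduction of soft interventions to atomic ones fails, and that it fails exactly when the graph contains a structure that we call a *confounded lasso*. In that case, even all atomic experiments in the target domain do not determine the effect. Second, when there is no confounded lasso, we express the effect through a determinant of operators acting on the usual C-factors. Together these results give a polynomial-time algorithm and a graphical condition that are complete for both marginal and conditional effects.

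## 1 Introduction

Experiments usually assign a treatment and then record the response. In practice, treatments are often adjusted until they are consistent with the response. Physicians titrate doses, tax rates depend on earnings, and prices follow demand. Generalizing from experiment to practice then involves two changes: the population is different, and an open loop has been closed.

The first change is the subject of *transportability* [16, 1]. Complete algorithms are known for atomic interventions [13], with the role of positivity clarified in [11, 10]. Correa and Bareinboim [4] extended the theory to soft interventions, in which a treatment responds to other variables. Their solution reduces soft interventions to atomic ones, and it requires that no treatment respond to one of its own descendants. We remove this requirement from the target policy.

For concreteness, let $X$ be a dose, $M$ a plasma concentration, $S$ a biomarker and $Y$ a clinical outcome, with causal graph

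$$X\to M\to S,\qquad X\to Y,\qquad M\leftrightarrow S .$$

Hospital $\pi^*$ is considering a titration protocol $\sigma$ that sets the dose according to a distribution function $F_X(x\mid s)$. Two trials with randomized doses are available:

1. one from hospital $\pi^1$, where the mechanism of $Y$ may differ; and
2. one from hospital $\pi^2$, where the mechanism of $M$ may differ.

Neither trial observes a patient at two doses. Nevertheless, if each patient has a unique equilibrium, the density of the outcome under the protocol is

$$P^*(y;\sigma)=\int \underbrace{P^2(y\mid x)}_{\text{from }\pi^2}\;\frac{d}{dx}\Big[\int \underbrace{F_X(x\mid s)}_{\text{protocol}}\;\underbrace{P^1(s\mid x)}_{\text{from }\pi^1}\,ds\Big]\,dx. \tag{1}$$

If $S$ and $Y$ share a latent cause, no such formula exists. A simple model shows why. Let $(S,Y)$ be a uniform point of the unit disc, rotated counterclockwise through the angle $\beta X$, where $|\beta|<1$. Every trial finds that the dose has no effect on the joint distribution of $(S,Y)$. Under the policy $X=S$, however, a change of variables gives the equilibrium density $(1+\beta y)/\pi$, so that $\mathbb E[Y]=\beta/4$. The protocol may help or harm, and no trial of assigned doses can tell which.

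Our goal is to separate these two situations in every causal graph. Our contributions are as follows:

1. **Limits of the reduction to the atomic case.** Atomic experiments determine the effect of a feedback policy if and only if there is no confounded lasso (Thm. 1).
2. **Estimand.** We extend the C-factor formula to feedback policies (Thm. 2).
3. **Algorithmic solution.** We give a complete polynomial-time algorithm for any number of treatments, loops and domains, including conditional effects (Thm. 3).
4. **Graphical characterization.** We state the resulting condition (Cor. 2), and determine when even all single-world counterfactual distributions are insufficient (Cor. 3).

**Earlier work.** In linear systems, open-loop coefficients determine the closed-loop response [14], and McKay and Wolf [15] use a related principle to evaluate macroeconomic policy rules. For a single heterogeneous scalar response, the idea behind Eq. (1) appears in the study of nonlinear budget sets [2] and is related to [9]. Kono [12] shows that related derivative information is lost for vector-valued demand. Cyclic causal models have a sound calculus and identification algorithm [8, 3], and Dadgostari and Nazemi [5] study transport between equilibrium models. For finite variables, unique solvability preserves the ordinary product formula [7], so the obstruction found here is specific to continuous variables. We know of no earlier criterion that decides, for a general confounded graph, whether open-loop data determine a closed-loop effect.

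**Preliminaries.** A causal graph $\mathcal G$ on $\mathbf V$ has directed and bidirected edges and no self-loops. We write $\mathcal G[\mathbf C]$ for an induced subgraph. The *C-components* of a graph are its connected components under bidirected edges. Variables take values in $[0,1]$, and $\partial_j=\partial/\partial v_j$.

A *regular* structural causal model has independent latent variables $\mathbf U$ and independent uniform noises $E_i$. The variable $V_i$ is the solution of

$$F_i(V_i,\mathbf{Pa}_i,\mathbf U_i)=E_i, \tag{2}$$

where $\mathbf U_i\cap\mathbf U_j=\emptyset$ for $i\ne j$ unless $i\leftrightarrow j$. For each latent value, $F_i$ is smooth on the closed cube, and each derivative is bounded uniformly in the latent value. It equals $0$ at $v_i=0$ and $1$ at $v_i=1$, and $q_i:=\partial_iF_i>0$. This is a smooth form of positivity. The sets $\mathbf U_i$ may contain private heterogeneity of any dimension, so neither additive noise nor rank preservation is assumed. A mechanism may ignore some of its arguments.

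The *C-factor* of a set $\mathbf C$ is $Q[\mathbf C]=\mathbb E\prod_{i\in\mathbf C}q_i$. For acyclic $\mathcal G$ it is the density $P(\mathbf c\mid do(\mathbf v\setminus\mathbf c))$ [21]. Knowing all C-factors is then the same as knowing all atomic interventional distributions.

All proofs are in the Appendix.

## 2 Transporting Equilibrium Effects across Domains

We use the input format of [4]. Each domain $\pi^k$ has a regular model conforming to $\mathcal G$ and a discrepancy set $\Delta^k$. For $i\notin\Delta^k$, the function $F_i$ and the law of $\mathbf U_i$ are as in the target $\pi^*$, and $\Delta^*=\emptyset$. The selection diagram $\mathcal G^{\boldsymbol\Delta}$ records $\mathcal G$ and these sets.

**Definition 1** (Feedback Policy). A *scope* assigns to each $X\in\mathbf X$ a set of inputs $\mathbf{Pa}'_X\subseteq\mathbf V\setminus\{X\}$, which may include descendants of $X$. A *policy* $\sigma$ with this scope replaces each $F_X$ by a known regular function $F_X(x,\mathbf{pa}'_X)$ with no latent arguments. The resulting graph is $\mathcal G_\sigma$. The policy is *well posed* if the resulting system (2) almost surely has exactly one solution. The density of that solution is $P(\cdot\,;\sigma)$.

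If a well-posed policy is applied repeatedly to the same unit and the process converges, this solution is its limit.

The input $\mathbb Z$ is a finite list of *sources* $(k,\mathbf Z)$. Each supplies the joint density of $\mathbf V$ in $\pi^k$ under a fixed policy on $\mathbf Z$, with $\mathbf Z=\emptyset$ for observational data. Sources are *open-loop*, meaning that the graph of each source regime is acyclic. The graph $\mathcal G$ itself may have cycles, provided that every source breaks them.

**Definition 2** (Feedback Transportability). Fix a scope and disjoint sets $\mathbf Y\neq\emptyset$ and $\mathbf W$. The effect $P^*(\mathbf y\mid\mathbf w;\sigma)$ is *transportable* from $\langle\mathcal G^{\boldsymbol\Delta},\mathbb Z\rangle$ if the following holds for every policy $\sigma$ with that scope. Any two families of models that conform to $\mathcal G^{\boldsymbol\Delta}$, agree on the sources, and make $\sigma$ well posed in $\pi^*$ also agree on the effect wherever both define it.

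Let $\mathbf O=\mathbf Y\cup\mathbf W$, and let $\mathbf D$ consist of $\mathbf O$ and its ancestors in $\mathcal G_\sigma$. Unless stated otherwise, $F_i$ now refers to the target domain under $\sigma$. For $\mathbf K\subseteq\mathbf D$, define

$$p_{\mathbf K}=\int \mathbb E\,\det[\partial_jF_i]_{i,j\in\mathbf K}\;d\mathbf v_{\mathbf K\setminus\mathbf O}. \tag{3}$$

Jacobian formulas for cyclic models are classical [20]. We need a version without the absolute value, because Eq. (3) is then linear in each mechanism.

**Lemma 1.** *If $\sigma$ is well posed, then $P^*(\mathbf o;\sigma)=p_{\mathbf D}(\mathbf o)$.*

Conditioning makes part of $\mathbf D$ irrelevant. Call an edge of $\mathcal G_\sigma[\mathbf D]$ a *link* if it is bidirected, leaves a vertex outside $\mathbf O$, or lies on a directed cycle. The connected components under links are *clusters*. Let $\mathbf A$ be the union of the clusters that contain a member of $\mathbf Y$ or a child of one. If $\mathbf W=\emptyset$, then $\mathbf A=\mathbf D$.

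**Lemma 2.** *The function $p_{\mathbf A}$ is the product of $p_{\mathbf K}$ over the clusters $\mathbf K\subseteq\mathbf A$. If $\sigma$ is well posed, then*

$$P^*(\mathbf y\mid\mathbf w;\sigma)=p_{\mathbf A}(\mathbf y,\mathbf w)\Big/\int p_{\mathbf A}(\mathbf y',\mathbf w)\,d\mathbf y'. \tag{4}$$

We call the C-components of $\mathcal G_\sigma[\mathbf A]$ *blocks*. Each policy variable in $\mathbf A$ is a block by itself. Let $\Gamma$ be $\mathcal G_\sigma[\mathbf A]$ with an extra sink $\star$ and an edge $o\to\star$ for every $o\in\mathbf O\cap\mathbf A$. The sink belongs to no block. Every vertex of $\Gamma$ reaches $\star$, since a shortest directed path to $\mathbf O$ consists of links.

**Definition 3** (Confounded Lasso). A *lasso* is a directed cycle in $\Gamma$ together with a directed path, its *tail*, that runs from a vertex $j$ of the cycle to $\star$ and meets the cycle only in $j$. We call $j$ an *exit*. Its successors $a$ on the cycle and $b$ on the tail are the *branches*. The lasso is *confounded* if two of $j,a,b$ lie in the same block.

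**Theorem 1.** *The C-factors of the target domain determine $P^*(\mathbf y\mid\mathbf w;\sigma)$, for all well-posed policies with the given scope, if and only if $\Gamma$ has no confounded lasso. If it has one, the counterexamples can be taken analytic, with arbitrarily weak and contractive feedback.*

In the titration example, the only lasso has $(j,a,b)=(X,M,Y)$. It is not confounded, although its cycle contains the confounded pair $M\leftrightarrow S$. Adding $S\leftrightarrow Y$ puts $M$ and $Y$ in one block and confounds it.

## 3 A Complete Algorithm for Feedback Transportability

Without cycles, $p_{\mathbf A}$ is the integral of the product of the C-factors of the blocks. With cycles, this product needs corrections, which can all be placed at the exits. The next lemma makes them computable from C-factors.

**Lemma 3.** *If there is no confounded lasso, no exit has a child in its own block.*

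For a function $Q$, let

$$\mathcal I_jQ=\int_0^{v_j}Q\,dv_j-v_j\int_0^1Q\,dv_j .$$

Let $j$ be an exit and $\mathbf B$ a block containing a child of $j$. Choose one such child $r(j,\mathbf B)$. Define an operator $L_{j\mathbf B}$ on a product with one factor per block: it applies $\mathcal I_j$ to the factor of the block containing $j$, and $-\partial_j$ to the factor of $\mathbf B$. The factors are multiplied only after all operators have acted. Operators with different $j$ act on different coordinates, so they commute.

Fix a spanning tree of $\Gamma$ directed towards $\star$, with successor map $\rho$ and with $\rho(o)=\star$ for $o\in\mathbf O\cap\mathbf A$. Let $e_i$ be the unit row vectors indexed by $\mathbf A$, and let $e_\star=0$. Define the matrix $\Lambda$ by its rows,

$$\Lambda_j=e_{\rho(j)}+\sum_{\mathbf B}L_{j\mathbf B}\,\big(e_{r(j,\mathbf B)}-e_{\rho(j)}\big), \tag{5}$$

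where the sum is empty unless $j$ is an exit.

**Theorem 2.** *If there is no confounded lasso, then*

$$p_{\mathbf A}(\mathbf o)=\int\det(\mathrm{Id}-\Lambda)\prod_{\text{blocks }\mathbf B}Q^*[\mathbf B]\;d\mathbf v_{\mathbf A\setminus\mathbf O}, \tag{6}$$

*where the factor of a policy variable is its policy density.*

No contraction or small-gain condition is needed. If $\mathcal G_\sigma$ is acyclic, the determinant is $1$ and we recover the formula of [4].

In the titration example, $\rho$ is the path $M\to S\to X\to Y\to\star$ and $\det(\mathrm{Id}-\Lambda)=1-L_{X,\{M,S\}}$. Hence

$$P^*(y;\sigma)=\int\Big(q_X\,Q^*[M,S]+(F_X-x)\,\partial_xQ^*[M,S]\Big)\,Q^*[Y]\;dm\,ds\,dx .$$

The term $x\,\partial_xQ^*[M,S]$ integrates to zero over $(m,s)$. Substituting $Q^*[M,S]=P^1(m,s\mid x)$ and $Q^*[Y]=P^2(y\mid x)$ gives Eq. (1).

In general, we obtain the C-factors with the subroutine IDENTIFY of [21], recalled in Appendix A.

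---

**Algorithm 1** LOOP-TR

**Input:** $\mathbf Y$, $\mathbf W$, a scope, $\mathbb Z$ and $\mathcal G^{\boldsymbol\Delta}$.
**Output:** an estimand for $P^*(\mathbf y\mid\mathbf w;\sigma)$, or FAIL.

1. Compute $\mathbf A$, $\Gamma$ and the blocks.
2. For each $j\in\mathbf A$ and each pair of distinct children $c,c'$ of $j$ in $\Gamma$, test for two vertex-disjoint directed paths from $\{c,c'\}$ to $\{j,\star\}$. If they exist, mark $j$ as an exit. If moreover two of $j,c,c'$ share a block, **return** FAIL.
3. For each block $\mathbf C$ disjoint from $\mathbf X$, run IDENTIFY on each source $(k,\mathbf Z)$ with $\mathbf C\cap(\mathbf Z\cup\Delta^k)=\emptyset$. Take $Q^*[\mathbf C]$ from any successful run. If there is none, **return** FAIL.
4. Form $\Lambda$ by Eq. (5), and **return** Eq. (4) with $p_{\mathbf A}$ given by Eq. (6).

---

**Theorem 3** (Completeness). *The effect $P^*(\mathbf y\mid\mathbf w;\sigma)$ is transportable from $\langle\mathcal G^{\boldsymbol\Delta},\mathbb Z\rangle$ if and only if LOOP-TR returns an estimand, and that estimand is correct. With $n$ variables and $z$ sources, the algorithm runs in $O(n^5+n^4z)$ time, leaving the determinant unexpanded.*

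The positive result does not depend on randomness in the target policy.

**Corollary 1.** *Suppose that $P^*(\mathbf y;\sigma)$ is transportable for a scope whose inputs lie outside $\mathbf X$. Then the sources also determine the law of $\mathbf Y$ under every well-posed smooth deterministic policy $X=g_X(\mathbf{Pa}'_X)$ with that scope.*

## 4 Graphical Characterization

Let $\mathbf C$ be a block disjoint from $\mathbf X$. Following [19], a *hedge* for $\mathbf C$ is a set $\mathbf T\supsetneq\mathbf C$ such that $\mathcal G[\mathbf T]$ has one C-component and every vertex of $\mathbf T\setminus\mathbf C$ is an ancestor of $\mathbf C$ in $\mathcal G[\mathbf T]$. A source $(k,\mathbf Z)$ *covers* $\mathbf C$ if $\mathbf C\cap(\mathbf Z\cup\Delta^k)=\emptyset$ and every hedge for $\mathbf C$ meets $\mathbf Z$.

**Corollary 2.** *The effect is transportable if and only if*

*(i) every block disjoint from $\mathbf X$ is covered by some source, and*

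*(ii) $\Gamma$ has no confounded lasso.*

Condition (i) is the requirement familiar from [13, 4]. A failure of (i) reflects missing experiments. A failure of (ii) persists however many open-loop experiments are added.

Table 1 illustrates (ii). In every row, $X$ is unconfounded, so its atomic effect is identifiable from observational data.

| Graph (the policy adds $S\to X$) | Outcome | $(j,a,b)$ | Identifiable |
|---|---|---|---|
| $X\to M\to S$, $M\leftrightarrow S$ | $S$ | $(S,X,\star)$ | yes |
| $X\to M\to S$, $M\leftrightarrow S$ | $M$ | $(M,S,\star)$ | no |
| $X\to S\to Y$, $S\leftrightarrow Y$ | $Y$ | $(S,X,Y)$ | no |
| $X\to S$, $X\to Y$ | $Y$ | $(X,S,Y)$ | yes |
| $X\to S$, $X\to Y$, $S\leftrightarrow Y$ | $Y$ | $(X,S,Y)$ | no |

Table 1: Feedback effects given data from the target domain. The three negative rows show the three ways in which a lasso can be confounded.

These three failures differ in severity. Suppose that an experiment can record the natural value $v_i$ of every variable and pass a chosen value $v'_i$ to its children. It reveals

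$$\widetilde Q(\mathbf v,\mathbf v')=\mathbb E\prod_{i\in\mathbf V} q_i(v_i,\mathbf v'_{\mathbf{Pa}_i},\mathbf U_i),$$

where the $q_i$ are the natural mechanisms. For acyclic $\mathcal G$, this determines every single-world counterfactual distribution [17].

**Corollary 3.** *The function $\widetilde Q$ of the target domain determines the effect, for all well-posed policies with the given scope, if and only if no lasso has both branches in one block.*

Recording natural values therefore resolves the second and third rows of Table 1, but not the last. The remaining obstruction resembles the recanting district of mediation analysis [18]. Here it arises for a policy that can actually be implemented.

## 5 Conclusions

We characterized when the equilibrium effect of a feedback policy can be transported from open-loop data. Closing a loop adds exactly one obstruction, the confounded lasso (Thm. 1). In its absence, a determinant of operators corrects the C-factor formula (Thm. 2). This gives a complete algorithm (Thm. 3) and a complete graphical condition (Cor. 2).

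The results concern smooth models with bounded variables, and completeness refers to all policies with a given scope. We have not treated sources that themselves run in closed loop, or estimation from finite samples.

## Broader Impact

Dosing protocols and means-tested programs are often justified by trials of fixed treatments. Our criterion shows when that inference is valid and when another kind of study is needed. Its conclusions depend on the assumed graph and on uniqueness of the equilibrium, and they say nothing about safety before equilibrium is reached.

---

# Supplemental Material

## A Useful Background

### A.1 Identifying C-factors

The density of a source $(k,\mathbf Z)$ is $Q^k[\mathbf V\setminus\mathbf Z]$ times the known policy densities. Also, $Q^k[\mathbf C]=Q^*[\mathbf C]$ whenever $\mathbf C\cap\Delta^k=\emptyset$.

We use the following result of [21]. Let $\mathbf C\subseteq\mathbf V\setminus\mathbf Z$ be bidirected-connected. Starting from $\mathbf V\setminus\mathbf Z$, IDENTIFY alternately restricts the current set to $\mathbf C$ and its ancestors in that set, and to the C-component containing $\mathbf C$. The C-factor of each set is computed from the previous one by marginalization, products and quotients. These operations remain valid for positive densities.

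The procedure ends either at $\mathbf C$, returning $Q^k[\mathbf C]$, or at a hedge. A hedge disjoint from $\mathbf Z$ survives every step. So IDENTIFY succeeds exactly when every hedge meets $\mathbf Z$. It takes $O(n^3)$ time.

### A.2 Determinants and cycles

Decomposing permutations into cycles gives

$$\det M=\sum_{\mathcal C}(-1)^{|\mathcal C|}\prod_{(j\to i)\in\mathcal C}(-M_{ij})\prod_{i\notin\mathcal C}M_{ii}. \tag{7}$$

Here $\mathcal C$ ranges over collections of vertex-disjoint directed cycles of length at least two, and $|\mathcal C|$ is the number of cycles.

A *routing* is a map $\tau:\mathbf N\to\mathbf N\cup\{\star\}$, with $\mathbf N\subseteq\mathbf A$, that sends each vertex to one of its children in $\Gamma$. It is *total* if $\mathbf N=\mathbf A$. Let $\chi(\tau)=1$ if $\tau$ has no cycle, and $\chi(\tau)=0$ otherwise. The cycles of a map are disjoint, so

$$\sum_{\mathcal C\subseteq\tau}(-1)^{|\mathcal C|}=\chi(\tau). \tag{8}$$

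If $\tau$ is total and $P_\tau$ has rows $e_{\tau(j)}$, Eqs. (7) and (8) give $\det(\mathrm{Id}-P_\tau)=\chi(\tau)$. This cancellation underlies combinatorial proofs of the matrix-tree theorem [22].

## B Proofs for Section 2

Theorem 1 is proved in Appendix C.4.

*Proof of Lemma 1.* By Brouwer's theorem, every solution of the equations indexed by $\mathbf D$ extends to a solution of the whole system. So the subsystem on $\mathbf D$ also has a unique solution almost surely. Fix a latent value for which this holds for almost every noise vector $\mathbf e$.

The map $\Phi=(F_i)_{i\in\mathbf D}$ sends each face of the cube into itself, and so does its linear homotopy to the identity. Hence $\Phi$ has degree one at every interior point. By Sard's theorem, almost every $\mathbf e$ is a regular value. Its unique preimage $\mathbf v(\mathbf e)$ must then have positive Jacobian. For continuous $\psi$, the area formula gives

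$$\int\psi\,\det D\Phi\,d\mathbf v=\int\sum_{\mathbf v\in\Phi^{-1}(\mathbf e)}\psi(\mathbf v)\,\operatorname{sgn}\det D\Phi(\mathbf v)\,d\mathbf e=\int\psi(\mathbf v(\mathbf e))\,d\mathbf e .$$

Average over $\mathbf U$ and marginalize. ∎

*Proof of Lemma 2.* The matrix $[\partial_jF_i]$ is block triangular with respect to the strongly connected components, each of which lies in one cluster. Its determinant is therefore the product of its principal minors on the clusters. Distinct clusters share no latent variable. They also share no integration variable, because a vertex outside $\mathbf O$ lies in the same cluster as its children. Thus $p_{\mathbf D}=\prod_{\mathbf K}p_{\mathbf K}$, and likewise for $p_{\mathbf A}$. The factors outside $\mathbf A$ do not involve $\mathbf y$, so they cancel on conditioning. ∎

## C Proofs for Section 3

### C.1 Auxiliary lemmas

*Proof of Lemma 3.* Take a lasso with exit $j$, and suppose that $c$ is a child of $j$ in its block. Follow a directed path from $c$ towards $\star$ until it first meets the lasso, possibly at $c$ itself. If it meets the cycle, continue along the cycle to $j$. This gives a new cycle that starts with $j\to c$ and meets the old tail only in $j$. Otherwise it meets the tail, and continuing along the tail gives a new tail that starts with $j\to c$. In both cases $c$ is a branch of a lasso with exit $j$, and that lasso is confounded. ∎

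**Lemma 4** (Switching). *Suppose that no lasso has both branches in one block. Let the total routings $\tau,\tau'$ differ only at $j$. If $j$ is not an exit, or if $\tau(j)$ and $\tau'(j)$ share a block, then $\chi(\tau)=\chi(\tau')$.*

*Proof.* Suppose that $\tau$ is acyclic and $\tau'$ has a cycle. That cycle passes through $j$. The $\tau$-path from $j$ to $\star$ cannot meet the cycle again, since it would then follow the cycle back to $j$. So the two form a lasso with exit $j$ and branches $\tau'(j)$ and $\tau(j)$. This contradicts either hypothesis on $j$. ∎

Now fix a latent value and the coordinates in $\mathbf O\setminus\mathbf A$. Let $\varphi$ be a smooth function of $\mathbf v_{\mathbf O\cap\mathbf A}$. Put $H_i=F_i-v_i$ for $i\in\mathbf A$, and $H_\star=\varphi$. Each $H_i$ with $i\in\mathbf A$ vanishes at $v_i\in\{0,1\}$, as do its derivatives in the other coordinates. Write $\partial_{\mathbf R}=\prod_{j\in\mathbf R}\partial_j$. The *weight* of a routing with domain $\mathbf N$ is

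$$\operatorname{wt}(\tau)=(-1)^{|\mathbf N|}\int\prod_{i\in\mathbf N\cup\{\star\}}\partial_{\tau^{-1}(i)}H_i\;d\mathbf v_{\mathbf A}.$$

**Lemma 5.** *Let $\alpha$ choose a child in $\Gamma$ for each vertex of $\mathbf R\subseteq\mathbf A$. Put $\widehat H_i=H_i$ for $i\in\mathbf R\cup\{\star\}$, and $\widehat H_i=q_i$ otherwise. Then*

$$(-1)^{|\mathbf R|}\int\prod_{i\in\mathbf A\cup\{\star\}}\partial_{\alpha^{-1}(i)}\widehat H_i\;d\mathbf v_{\mathbf A}=\sum_{\tau\text{ extending }\alpha}\operatorname{wt}(\tau). \tag{9}$$

*Proof.* Expand $q_i=1+\partial_iH_i$ for $i\notin\mathbf R$. In a given term, let $\mathbf N$ consist of $\mathbf R$ and the vertices that contribute $\partial_iH_i$. The term vanishes unless $\alpha(\mathbf R)\subseteq\mathbf N\cup\{\star\}$, since otherwise a constant is differentiated.

For each $j\in\mathbf N\setminus\mathbf R$ in turn, integrate by parts to move $\partial_j$ off the factor indexed by $j$. There are no boundary terms. By the product rule, $-\partial_j$ lands on one of the other factors that depend on $v_j$, that is, on a child $\tau(j)\in\mathbf N\cup\{\star\}$. Each routing extending $\alpha$ arises exactly once. ∎

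**Lemma 6** (Forest expansion).

$$\int\varphi\,\det[\partial_jF_i]_{i,j\in\mathbf A}\;d\mathbf v_{\mathbf A}=\sum_\tau\chi(\tau)\operatorname{wt}(\tau). \tag{10}$$

*Proof.* Expand by Eq. (7), using $\partial_jF_i=\partial_jH_i$ for $j\ne i$. The term of $\mathcal C$ is $(-1)^{|\mathcal C|}$ times the left side of Eq. (9), with $\alpha$ the successor map of $\mathcal C$. Apply Lemma 5, exchange the sums, and use Eq. (8). ∎

These identities use only smoothness and the boundary values of the $F_i$. They need neither positivity nor well-posedness.

### C.2 Proof of Theorem 2

First fix the latent value, and replace each $Q^*[\mathbf B]$ by $\prod_{i\in\mathbf B}q_i$. Every monomial of $\det(\mathrm{Id}-\Lambda)$ has the form $\prod_{j\in\mathbf R}L_{j\mathbf B_j}$ for a set $\mathbf R$ of exits.

By Lemma 3, the product over the block of an exit $j$ depends on $v_j$ only through $q_j$. So $\mathcal I_j$ simply replaces $q_j$ by $H_j$. The derivative $-\partial_j$ distributes over the children of $j$ in $\mathbf B_j$. After multiplying by $\varphi$ and integrating, Lemma 5 shows that the monomial contributes

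$$\sum_{\tau:\ \tau(j)\in\mathbf B_j\text{ for all }j\in\mathbf R}\operatorname{wt}(\tau).$$

Hence the total coefficient of $\operatorname{wt}(\tau)$ is $\det(\mathrm{Id}-\Lambda)$ with each $L_{j\mathbf B}$ replaced by a number. That number is $1$ if $\tau(j)$ is defined and lies in $\mathbf B$, and $0$ otherwise. This substitution turns $\Lambda$ into $P_{\hat\tau}$, where $\hat\tau(j)=r(j,\mathbf B)$ if $j$ is an exit with $\tau(j)\in\mathbf B$, and $\hat\tau(j)=\rho(j)$ in all other cases. The coefficient is therefore $\chi(\hat\tau)$.

Extend $\tau$ to a total routing $\bar\tau$ by using $\rho$ outside its domain $\mathbf N$. No edge of $\tau$ leaves $\mathbf N\cup\{\star\}$, and $\rho$ is acyclic, so $\chi(\bar\tau)=\chi(\tau)$. The routings $\bar\tau$ and $\hat\tau$ differ only at non-exits, and at exits where their values share a block. Here we use that $\tau(j)=\star$ implies $\rho(j)=\star$. Applying Lemma 4 one vertex at a time gives $\chi(\hat\tau)=\chi(\tau)$.

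By Lemma 6, the two sides of Eq. (6), taken at this latent value, have the same integral against $\varphi$. Now average over $\mathbf U$. Different blocks have independent latent variables, and the uniform bounds let $\mathcal I_j$ and $\partial_j$ commute with expectations. Each product is thus replaced by its C-factor. Since $\varphi$ is arbitrary and both sides are continuous, Eq. (6) follows. ∎

### C.3 Counterexamples

We perturb a finite-dimensional family of models near the uniform distribution. Parity constructions on bidirected trees go back to [19], and perturbations of the uniform model on bidirected-connected sets are used in [6]. Write $\mathrm c_\nu(v)=\cos2\pi\nu v$ and $\mathrm s_\nu(v)=\sin2\pi\nu v$.

**The base family.** Put an independent uniform sign $\xi_e$ on each bidirected edge $e$ of $\mathcal G_\sigma[\mathbf A]$. For $i\in\mathbf A$, let

$$q_i=1+t_i+\sum_{e\ni i}\xi_e\,t_{ie}.$$

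Here $t_i$ and $t_{ie}$ are trigonometric polynomials of period one in $v_i$ and in the parents of $i$ in $\mathcal G_\sigma$. They have degree at most three in each variable and mean zero in $v_i$. Let $\theta_i$ be the vector of their free coefficients. For $i\in\mathbf X$, this defines the policy. All other densities equal $1$, including the natural mechanisms of $\mathbf X$. Every domain uses the same model.

For small $\theta$, each $q_i$ is close to $1$ and each $\partial_jF_i$ with $j\ne i$ is close to $0$. The model is then regular, and its structural map is a contraction in the maximum norm. The same holds for the small perturbations below. The density of $\mathbf O$ is $p_{\mathbf A}(\mathbf o;\theta)$. For a cluster $\mathbf K$, the polynomial $p_{\mathbf K}(\mathbf o;\cdot)$ has constant term $1$, involves only the groups $\theta_i$ with $i\in\mathbf K$, and has degree at most one in each group.

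The next lemma will prevent a change in the joint density from cancelling on conditioning.

**Lemma 7.** *Let $\mathbf K\subseteq\mathbf A$ be a cluster and $\mathbf o=(\mathbf y,\mathbf w)$ an interior point. Then $p_{\mathbf K}(\mathbf o;\cdot)$ is irreducible and involves every group $\theta_i$ with $i\in\mathbf K$. Moreover, $p_{\mathbf K}(\mathbf y',\mathbf w;\cdot)\ne p_{\mathbf K}(\mathbf o;\cdot)$ for some $\mathbf y'$.*

*Proof.* Degrees in $\theta_i$ add under multiplication, so each group occurs in at most one irreducible factor. Call $\mathbf N\subseteq\mathbf K$ *tied* if some specialization $\theta_l=z_l\theta_l^0$ for $l\in\mathbf N$, with all other groups zero, gives

$$p_{\mathbf K}=1+\kappa\prod_{l\in\mathbf N}z_l,\qquad\kappa\ne0 .$$

This polynomial is irreducible, so all groups of a tied set occur in one irreducible factor. We exhibit three kinds of tied sets.

*Paths.* Let $\mathbf N$ be a directed path whose last vertex is its only vertex in $\mathbf O$. Set

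$$q_l=1+z_l\,f_l(v_l)\prod_{m\to l}\mathrm c_1(v_m),$$

with the product over edges of the path. Here $f_l=\mathrm c_1$ for $l\notin\mathbf O$, and $f_l(v)=\mathrm c_1(v-o_l)$ for $l\in\mathbf O$. The determinant is $\prod_l q_l$. On expanding it, integration over $v_m$ kills each term that contains exactly one of $m$ and its successor. Only the empty and full terms remain, so $\mathbf N$ is tied.

*Bidirected edges.* For an edge $e$ joining $i$ and $i'$, let $\mathbf N$ be the union of their $\rho$-paths to $\mathbf O$. Use the same specialization on this forest, and multiply the terms at $i$ and $i'$ by $\xi_e$. A surviving term must be a union of trees, and must contain both or neither of $i,i'$. Again only the empty and full terms remain.

*Cycles meeting $\mathbf O$.* For $l$ on such a cycle, with predecessor $m$, set $q_l=1+z_lf_l(v_l)d_m(v_m)$. Take $f_l=d_l=\mathrm c_1$ for $l\notin\mathbf O$. For $l\in\mathbf O$, take $f_l=\mathrm s_1$ and $d_l(v)=\mathrm s_1(v-o_l)$. The determinant is

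$$\prod_lq_l-\prod_{m\to l}(-\partial_mH_l).$$

A term of the first product survives integration only if, with each vertex, it also contains that vertex's predecessor whenever the predecessor is outside $\mathbf O$. A nonempty such term contains a vertex whose predecessor $m$ is in $\mathbf O$, and it vanishes because $d_m(o_m)=0$. So the first product contributes $1$. The second product contributes $\prod z_l$ times a factor $1/2$ for each $l\notin\mathbf O$ and a factor $\mathrm c_1(o_l)-1\ne0$ for each $l\in\mathbf O$. The cycle is tied.

Now consider an edge $l\to c$ with $l\notin\mathbf O$. The $\rho$-path from $c$ to $\mathbf O$ either contains $l$ or can be prefixed by $l$. So both ends of every link lie in a common tied set. Since $\mathbf K$ is connected by links, all its groups occur in a single irreducible factor. This proves the first claim.

For the second claim, if $\mathbf K$ contains some $Y\in\mathbf Y$, use the one-vertex path $\{Y\}$. Otherwise $\mathbf K$ contains a child $c$ of some $Y\in\mathbf Y$. Use the $\rho$-path from $c$, and multiply the term at $c$ by $\mathrm c_1(v_Y-o_Y)$. In both cases, changing $v_Y$ changes the specialization. ∎

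**Lemma 8** (Perturbation). *Let $\mathbf C$ be a block disjoint from $\mathbf X$. Take finitely many bidirected-connected sets $\mathbf T_m\supseteq\mathbf C$ in $\mathcal G$ and signs $\mu_m$. For $i\in\mathbf T_m$, let $g_i^m$ be a trigonometric polynomial in $(v_i,\mathbf{pa}_i)$ with mean zero in $v_i$, which may depend on the signs $\xi_e$ at $i$. For small $\delta>0$, the natural mechanisms $q_i$ have regular perturbations $q_i'$ such that, for every $\mathbf N\subseteq\mathbf V$,*

$$\mathbb E'\bigotimes_{i\in\mathbf N}q'_i=\bigotimes_{i\in\mathbf N}q_i+\delta\sum_{m:\,\mathbf T_m\subseteq\mathbf N}\mu_m\bigotimes_{i\in\mathbf T_m}g_i^m\otimes\bigotimes_{i\in\mathbf N\setminus\mathbf T_m}q_i. \tag{11}$$

*Here $\mathbb E'$ averages over the new latent variables, and $\otimes$ is the product with separate arguments for each factor.*

*Proof.* Absorb $\mu_m$ into one $g_i^m$. For each $m$, put fresh uniform signs on the edges of a bidirected spanning tree of $\mathbf T_m$. Let $\zeta_i^m$ be the product of those incident to $i$, and set

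$$q'_i=q_i+\sum_{m:\,i\in\mathbf T_m}\delta^{1/|\mathbf T_m|}\,\zeta_i^m\,g_i^m .$$

The product of the $\zeta_i^m$ over all of $\mathbf T_m$ is $1$. Over a nonempty proper subset it has mean zero, because some tree edge has exactly one end in the subset. No term of the expansion can use all of two sets $\mathbf T_m$, since they overlap in $\mathbf C$. ∎

Eq. (11) passes to every expression that is linear in each mechanism, including the C-factors and Eq. (3).

**Lemma 9.** *Suppose that either (a) some lasso has two of $j,a,b$ in a block $\mathbf C$, or (b) a block $\mathbf C$ disjoint from $\mathbf X$ is not covered. Then the base family has a perturbation that conforms to $\mathcal G^{\boldsymbol\Delta}$, preserves all sources and the policy, and changes the density of $\mathbf O$ to $p_{\mathbf A}+\delta h$. The function $h(\mathbf o;\theta)$ is continuous in $\mathbf o$, polynomial in $\theta$, free of the groups $\theta_i$ with $i\in\mathbf C$, and not identically zero. In case (a), all C-factors are preserved.*

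*Proof.* In case (a), $\mathbf C$ has at least two vertices, so it is also disjoint from $\mathbf X$.

*Step 1: a nonzero coefficient.* Choose a spanning tree $\eta$ of $\Gamma$ directed towards $\star$. In case (a), the lasso without the edge $j\to a$ is a directed path to $\star$. We choose $\eta$ to contain this path and let $\Gamma_0=\eta\cup\{j\to a\}$. In case (b), let $\Gamma_0=\eta$.

Give frequency $1$ to all vertices and edges of $\Gamma_0$, except that in case (a) we set $(\nu_j,\nu_{ja},\nu_{jb})=(1,2,3)$. Define

$$g_l=\mathrm c_{\nu_l}(v_l)\prod_{(m\to l)\in\Gamma_0}\mathrm c_{\nu_{ml}}(v_m),\qquad \varphi=\prod_{(m\to\star)\in\Gamma_0}\mathrm c_{\nu_{m\star}}(v_m).$$

Let $h_g$ be the expression (3) for $p_{\mathbf A}$, with $F_i$ replaced by $\int_0^{v_i}g_i\,dv_i$ for $i\in\mathbf C$. It is free of the groups indexed by $\mathbf C$.

Specialize $q_l=1+zg_l$ for $l\in\mathbf A\setminus\mathbf C$. The coefficient of $z^{|\mathbf A\setminus\mathbf C|}$ in $\int\varphi\,h_g\,d\mathbf o$ is $\int\varphi\det[\partial_lH_i]\,d\mathbf v_{\mathbf A}$, where now $H_i=\int_0^{v_i}g_i\,dv_i$. Scale all $H_i$ in Eq. (10) and compare top-degree terms. This shows that the coefficient is the sum of the weights of the acyclic total routings. Routings outside $\Gamma_0$ have weight zero, and $\eta$ is the only acyclic total routing in $\Gamma_0$. So the coefficient is $\operatorname{wt}(\eta)$.

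This weight factorizes over coordinates. Each coordinate contributes $\int_0^1\mathrm s_1^2=1/2$, except that in case (a) the coordinate $j$ contributes

$$\frac{\nu_{jb}}{\nu_j}\int_0^1\mathrm s_{\nu_j}\,\mathrm c_{\nu_{ja}}\,\mathrm s_{\nu_{jb}}\,dv=\pm\frac{\nu_{jb}}{4\nu_j}. \tag{12}$$

Eq. (12) holds for every permutation of $(1,2,3)$.

*Step 2: case (a).* The three frequencies occur in $g_j$, $g_a$ and $g_b$ respectively, with $\varphi$ in place of $g_b$ if $b=\star$. Exchange the frequencies of two of $j,a,b$ that lie in $\mathbf C$, and call the resulting functions $\tilde g_l$. This exchanges two cosines in the same variable $v_j$, so

$$\prod_{l\in\mathbf C}\tilde g_l=\prod_{l\in\mathbf C}g_l .$$

It leaves $\varphi$ and the functions outside $\mathbf C$ unchanged.

Apply Lemma 8 in every domain with two terms on $\mathbf C$: the functions $g$ with sign $+$, and the functions $\tilde g$ with sign $-$. By Eq. (11), every C-factor is unchanged, and $h=h_g-h_{\tilde g}$. The exchange moves the ratio $\nu_{jb}/\nu_j$ from $3$ to one of $3/2$, $1/3$ and $2$. By Step 1, $h\not\equiv0$.

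*Step 3: case (b).* Let $\mathcal S_0$ be the set of sources with $\mathbf C\cap(\mathbf Z\cup\Delta^k)=\emptyset$. Each $s\in\mathcal S_0$ has a hedge $\mathbf T_s$ disjoint from its intervened set. For $\mathcal S\subseteq\mathcal S_0$, put $\mathbf T_{\mathcal S}=\mathbf C\cup\bigcup_{s\in\mathcal S}\mathbf T_s$. This set is bidirected-connected, and each $l\in\mathbf T_{\mathcal S}\setminus\mathbf C$ has a child in $\mathcal G[\mathbf T_{\mathcal S}]$. Fix one such child $\operatorname{ch}(l)$.

In Lemma 8, take one term for each $\mathcal S$ and each assignment $\gamma_l\in\{\mathrm c_4,\mathrm s_4\}$ to the vertices $l\in\mathbf T_{\mathcal S}\setminus\mathbf C$. The term has set $\mathbf T_{\mathcal S}$, sign $(-1)^{|\mathcal S|}$, and functions

$$g_i^{\mathcal S,\gamma}=\prod_{l:\,\operatorname{ch}(l)=i}\gamma_l(v_l)\times\begin{cases}g_i,&i\in\mathbf C,\\ q_i\,\gamma_i(v_i),&i\notin\mathbf C.\end{cases}$$

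These have mean zero in $v_i$, since the natural mechanism $q_i$ has degree at most three. Each $\gamma_l$ occurs exactly twice in their product, and $\mathrm c_4^2+\mathrm s_4^2=1$. Therefore

$$\sum_\gamma\prod_{i\in\mathbf T_{\mathcal S}}g_i^{\mathcal S,\gamma}=\prod_{i\in\mathbf C}g_i\prod_{i\in\mathbf T_{\mathcal S}\setminus\mathbf C}q_i .$$

In domain $\pi^k$, use the perturbed mechanisms everywhere except on $\Delta^k\cap\mathbf C$. This conforms to $\mathcal G^{\boldsymbol\Delta}$. In a source outside $\mathcal S_0$, some vertex of $\mathbf C$ is intervened on or unperturbed, so Eq. (11) shows that the source is unchanged. For a source $(k,\mathbf Z)\in\mathcal S_0$, the change in $Q^k[\mathbf V\setminus\mathbf Z]$ is

$$\delta\;\mathbb E\Big[\prod_{i\in\mathbf C}g_i\prod_{i\notin\mathbf C\cup\mathbf Z}q_i\Big]\sum_{\mathcal S\subseteq\{s\in\mathcal S_0:\ \mathbf T_s\cap\mathbf Z=\emptyset\}}(-1)^{|\mathcal S|}.$$

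The sum is zero, because it runs over all subsets of a set that contains the source itself.

Finally, the target density involves only the natural mechanisms of $\mathbf D\setminus\mathbf X$. Since $\mathbf C$ is a C-component of $\mathcal G_\sigma[\mathbf D]$, the inclusion $\mathbf T_{\mathcal S}\subseteq\mathbf D\setminus\mathbf X$ holds only for $\mathcal S=\emptyset$. Thus $h=h_g$, which is nonzero by Step 1. ∎

**Lemma 10.** *In either case of Lemma 9, there are arbitrarily small $\theta$ and $\delta$ for which the base and perturbed families disagree on $P^*(\mathbf y\mid\mathbf w;\sigma)$.*

*Proof.* Choose an interior point $\mathbf o=(\mathbf y,\mathbf w)$ with $h(\mathbf o;\cdot)\ne0$. Let $\mathbf K$ be the cluster containing $\mathbf C$, and take $\mathbf o'=(\mathbf y',\mathbf w)$ from Lemma 7. Consider

$$R(\theta)=h(\mathbf o;\theta)\,p_{\mathbf A}(\mathbf o';\theta)-h(\mathbf o';\theta)\,p_{\mathbf A}(\mathbf o;\theta).$$

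Suppose that $R$ is the zero polynomial. Then the irreducible polynomial $p_{\mathbf K}(\mathbf o;\cdot)$ divides $h(\mathbf o;\cdot)\,p_{\mathbf A}(\mathbf o';\cdot)$. It cannot divide $h(\mathbf o;\cdot)$ or the factor of another cluster, since these are nonzero and free of the groups indexed by $\mathbf C$. So it divides $p_{\mathbf K}(\mathbf o';\cdot)$. Comparing degrees in each group, and then constant terms, shows that the two are equal. This contradicts the choice of $\mathbf o'$.

Hence $R(\theta)\ne0$ for almost every small $\theta$. For such $\theta$, the density $p'=p_{\mathbf A}+\delta h$ satisfies

$$p'(\mathbf o)\,p_{\mathbf A}(\mathbf o')-p'(\mathbf o')\,p_{\mathbf A}(\mathbf o)=\delta R(\theta)\ne0 .$$

The two conditional densities given $\mathbf w$ therefore differ. By continuity, they also differ for all nearby values of $\mathbf w$. ∎

### C.4 Proofs of Theorems 1 and 3

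*Proof of Theorem 1.* Without a confounded lasso, Lemma 2 and Theorem 2 express the effect through C-factors. With one, Lemmas 9(a) and 10 give two models with the same C-factors and different effects under the same policy. Their densities are trigonometric polynomials, and their contraction constants tend to zero with $\theta$ and $\delta$. ∎

*Proof of Theorem 3.* Two disjoint paths from $\{c,c'\}$ to $\{j,\star\}$, together with the edges $j\to c$ and $j\to c'$, form a lasso. Every lasso arises in this way. So line 2 detects any confounded lasso, and otherwise finds all exits. By Appendix A.1, line 3 fails exactly when some block disjoint from $\mathbf X$ is not covered.

If either line fails, Lemmas 9 and 10 show that the effect is not transportable. Otherwise, the output is correct by Lemma 2 and Theorem 2.

Line 2 performs $O(n^3)$ tests. Each needs at most two augmentations in a flow network with unit vertex capacities, and so takes $O(n^2)$ time. Line 3 makes at most $nz$ calls to IDENTIFY. The other lines take less time. ∎

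### C.5 Proof of Corollary 1

Here $\mathbf A=\mathbf D$. Let $\Psi$ be a smooth distribution function on $\mathbb R$ whose density is supported in $[0,1]$. For $0<\varepsilon<1$, use the policies

$$F_X^\varepsilon=\Psi(t_X),\qquad t_X=\big(x-(1-\varepsilon)g_X\big)/\varepsilon .$$

They have the required boundary values. The proof of Theorem 2 uses neither positivity of the policy nor well-posedness. So, for each smooth function $\varphi$ of $\mathbf y$, the sources determine $\mathbb E\int\varphi\det[\partial_jF_i]\,d\mathbf v_{\mathbf D}$.

Change variables from $x$ to $t_X$ for $X\in\mathbf X\cap\mathbf D$. This quantity becomes

$$\mathbb E\int\varphi\,\prod_X\Psi'(t_X)\,\det[\partial_j\widetilde F_i]_{i,j\in\mathbf D\setminus\mathbf X}\;d\mathbf t\,d\mathbf v_{\mathbf D\setminus\mathbf X},$$

where $\widetilde F_i$ and $\varphi$ are evaluated at $x=(1-\varepsilon)g_X+\varepsilon t_X$. As $\varepsilon\to0$, the integrand converges uniformly to the one with $x=g_X$. The substituted system preserves the faces of the cube and is almost surely uniquely solvable. The proof of Lemma 1 therefore identifies the limit with $\mathbb E\,\varphi(\mathbf Y)$ under the deterministic policy. ∎

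## D Proofs for Section 4

*Proof of Corollary 2.* Conditions (i) and (ii) hold exactly when lines 3 and 2 of LOOP-TR, respectively, do not fail. Apply Theorem 3. ∎

*Proof of Corollary 3.* Integrating $\widetilde Q$ over the natural values outside a non-policy block $\mathbf B$ gives

$$\widetilde Q[\mathbf B]=\mathbb E\prod_{i\in\mathbf B}q_i(v_i,\mathbf v'_{\mathbf{Pa}_i},\mathbf U_i).$$

The corresponding factors for policy variables are known. Use these factors in Eq. (6). Let $\mathcal I_j$ act on $v_j$, let the derivative in $L_{j\mathbf B}$ act on $v'_j$, and set $\mathbf v'=\mathbf v$ afterwards. Now $\mathcal I_j$ replaces $q_j$ by $H_j$ even if $j$ has children in its own block, so Lemma 3 is not needed. The rest of the proof of Theorem 2 uses only the hypothesis of Lemma 4, which is that no lasso has both branches in one block. This proves sufficiency.

Conversely, suppose that both branches of some lasso lie in a block $\mathbf C$. In Step 2 of Lemma 9, exchange $\nu_{ja}$ and $\nu_{jb}$. In the split product, both affected cosines have the argument $v'_j$. Eq. (11) then shows that $\widetilde Q$ is unchanged, while Lemma 10 shows that the effect changes. ∎
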